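# A Switching Lemma and a Strict Hierarchy for AC⁰ with Threshold Gates

Claude

*Autonomous unpublished manuscript*

## Abstract

In 1994 Beigel [Bei94] proved that, for constant-depth circuits of quasi-polynomial size, polylogarithmically many majority gates can be replaced by one. Gopalan and Servedio [GS10] showed that one weighted threshold gate cannot replace two. We prove that *every* additional weighted gate increases computational power. For each $q$ up to $n^{\Omega(1)}$, an explicit intersection of $q+1$ halfspaces requires size $2^{n^{\Omega(1)}}$ in constant depth if only $q$ threshold gates are available. This holds wherever the gates are placed, and even if $n^{\Omega(1)}$ majority gates are added.

The hierarchy is a special case of an exact lifting theorem. For a fixed halfspace $U$ and every function $g$ on $n^{\Omega(1)}$ bits, the number of threshold gates needed to compute $g(U,\dots,U)$ with $r$ layers of such gates equals the number of parity queries needed to compute $g$ in $r$ rounds. We also obtain a hierarchy in the number of layers, and a gate-by-gate hierarchy for majority gates in polynomial size.

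The main tool is a switching lemma. Under a random restriction that preserves a given family of halfspaces, a polynomial threshold function of degree $n^{\Omega(1)}$ becomes, on all remaining inputs, a parity of those halfspaces.

## 1 Introduction

Constant-depth circuits with a limited supply of threshold gates interpolate between $\mathsf{AC}^0$ and $\mathsf{TC}^0$. They have been studied since the work of Aspnes, Beigel, Furst and Rudich [ABFR94], and a basic question is what each further gate contributes. For majority gates Beigel [Bei94], building on [BRS95], gave a surprising answer: up to a quasi-polynomial change in size, $\mathrm{polylog}(n)$ gates are no better than one.

Gopalan and Servedio [GS10] asked how far this collapse extends. Using Sherstov's degree lower bounds [She09], they found two limits. A Threshold-of-$\mathsf{AC}^0$ circuit needs exponential size for the AND of two weighted threshold gates, and super-polynomial size for the AND of two majorities. Bun and Juvekar [BJ26] recently proved exponential sign-rank bounds for intersections of two halfspaces, and hence a similar separation for Threshold-of-Majority circuits. Each of these results compares two gates with one.

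Lower bounds against many threshold gates are also known, through multiparty communication [LS11], polynomial degree [Pod12] and noise sensitivity [GS10, CSS18]. These methods locate the required number of gates only coarsely. To our knowledge it was open whether three threshold gates are stronger than two. The difficulty is that representability by one threshold gate is a linear program, whose dual supplies lower bounds, while representability by two is not. In this paper we give a method that counts threshold gates exactly.

### 1.1 Our Results

Let $U_m$ be the halfspace on an $m\times m$ array of bits in which row $j$ has weight $2^j$. Up to the shape of the array, it is the function used in [GHR92, She09, GS10]. For $g:\{-1,1\}^k\to\{-1,1\}$, let $g\circ U_m$ be $g$ applied to $k$ copies of $U_m$ on disjoint variables.

#### 1.1.1 A switching lemma and a lifting theorem

Any parity of the $k$ copies of $U_m$ is a polynomial threshold function (PTF) of degree at most $k$, since we can multiply the linear forms. Our switching lemma (Theorem 10) says that after a random restriction these are the only low-degree PTFs left. The restriction turns each copy of $U_m$ into a copy of $U_t$, where $t=m^{\Omega(1)}$. For $k\le t$ and every polynomial $p$ of degree less than $t$, with probability at least $1-1/t$ there is a set $S$ such that

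$$\operatorname{sign} p_\rho(x^1,\dots,x^k)\equiv\pm\prod_{i\in S}U_t(x^i).$$

Because the identity holds on all inputs, the lemma can be iterated. This gives our lifting theorem (Theorem 14). Let $\mathrm P_r(g)$ be the number of parity queries needed to compute $g$ in $r$ rounds. For constants $r$ and $d\ge 2r+2$ there is $\gamma>0$ such that the following holds for all $g$ on at most $m^\gamma$ bits.

> Among depth-$d$ circuits of size at most $2^{m^{2\gamma}}$ that compute $g\circ U_m$ with at most $r$ threshold gates on any path, the least number of threshold gates is exactly $\mathrm P_r(g)$. Allowing $m^\gamma$ additional majority gates does not change this number.

#### 1.1.2 Lower bounds and hierarchies

Section 6 derives the following consequences.

1. **Every threshold gate helps.** For each $q\le n^{\Omega(1)}$, an AND of $q+1$ halfspaces requires constant-depth circuits with $q$ threshold gates to have size $2^{n^{\Omega(1)}}$. (See Section 6.1.)

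2. **In polynomial size, every majority gate helps.** For each $q\le(\log n)^{\Omega(1)}$, an AND of $q+1$ majorities has no polynomial-size constant-depth circuit with $q$ majority or threshold gates. So in this range Beigel's simulation has no polynomial-size version, even one that saves a single gate. (See Section 6.2.)

3. **Every layer helps.** There is a polynomial-size circuit with $O(\log n)$ threshold gates in $r+1$ layers whose simulation in $r$ layers needs $n^{\Omega(1)}$ threshold gates or size $2^{n^{\Omega(1)}}$. (See Section 6.3.)

4. **Polynomial tests do not shorten an intersection.** An intersection of $k$ halfspaces on the cube need not be a Boolean function of $k-1$ PTFs of degree $n^{\Omega(1)}$. For $k=2$ there is a distribution on which every such PTF has error at least $1/4-o(1)$, and $1/4$ is optimal. (See Section 6.4.)

Our exponents are very small. For two gates versus one, the bounds of [She09, GS10] are quantitatively much stronger.

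Over the *real* numbers, Rabin [Rab72] proved that $k$ sign tests are needed to recognize the positive orthant in $\mathbf R^k$. Grigoriev, Karpinski and Smolensky [GKS96] analyzed such tests by reducing them to the signs of leading monomials, which are parities of the signs of the variables. We use their idea in Section 3.3. Our main task is to reach a situation where it applies, since a Boolean circuit sees the individual input bits and not just the $k$ linear forms.

## 2 Preliminaries

### 2.1 Circuits and parity queries

Inputs and wires carry bits in $\{0,1\}$. We write function values as $\pm1$, with $+1$ for true, and we set $\operatorname{sign}(0)=1$. Logarithms are to base 2.

Circuits have NOT gates and unbounded fan-in AND, OR, $\mathsf{Maj}$ and $\mathsf{Thr}$ gates. A $\mathsf{Thr}$ gate tests $\sum w_iz_i\ge\theta$ for arbitrary reals $w_i,\theta$. A $\mathsf{Maj}$ gate tests whether at least half of its incoming wires are true. Size counts gates and wires, and NOT gates do not count towards depth. The *threshold depth* is the largest number of $\mathsf{Thr}$ gates on a path.

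A *signed parity* is a function $\chi(s)=\pm\prod_{i\in S}s_i$ on $\{-1,1\}^k$, where $S$ may be empty. An *$r$-round parity algorithm* queries $q_j$ signed parities of its input in round $j$. The parities may depend on the answers from earlier rounds, while the numbers $q_j$ are fixed. For $r\ge1$, let $\mathrm P_r(g)$ be the least value of $q_1+\dots+q_r$ over such algorithms computing $g$. Clearly $\mathrm P_r(g)\le k$.

### 2.2 The halfspaces and their restrictions

For even $m$, let $\mathcal B(L,m)$ be the cube whose points consist of $k$ *blocks*. Each block has rows $0,\dots,L-1$ of $m$ bits. Writing $|x^i_j|$ for the number of ones in row $j$ of block $i$, put

$$y_i(x)=\sum_{j=0}^{L-1}2^j\left(|x^i_j|-\frac m2\right),\qquad U(x)=(\operatorname{sign}y_1(x),\dots,\operatorname{sign}y_k(x)).$$

Thus $y(x)\in\mathbf Z^k$, and $g\circ U_m$ is the function $g(U(x))$ on $\mathcal B(m,m)$.

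We regard a restriction $\rho$ as a map from a smaller cube to a larger one, which puts each variable in one position and fills the other positions with constants. We write $p_\rho=p\circ\rho$. A restriction is *faithful* if $U(\rho(x))=U(x)$ for all $x$. For example, we can faithfully discard top rows, or an even number of columns, by fixing equally many zeros and ones in each row.

### 2.3 Influence and variance

A degree-$D$ PTF is the sign of a real polynomial of degree at most $D$. The total influence of a Boolean function $f$ is $\mathrm{Inf}(f)=\sum_i\Pr_v[f(v)\ne f(v^{\oplus i})]$, where $v$ is uniform and $v^{\oplus i}$ is $v$ with bit $i$ flipped.

We use the asymptotic form of the Gotsman–Linial conjecture [GL94], which was a hypothesis in [GS10]. After progress by Kane [Kan14], it was proved in a recent preprint that comes with a Lean formalization.

**Theorem 1 ([Ope26])** *Every degree-$D$ PTF $f$ on $n$ variables has $\mathrm{Inf}(f)\le 8D\sqrt n$.*

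We also use the Efron–Stein inequality [ES81, Ste86]. If $Z$ has independent coordinates and $Z^{(i)}$ is $Z$ with coordinate $i$ resampled, then

$$\mathbf{Var}\,F(Z)\le\tfrac12\sum_i\mathbf E\big(F(Z)-F(Z^{(i)})\big)^2.$$

### 2.4 Random restrictions and AC⁰

The standard restriction $\mathcal R_\pi$ independently leaves each variable free with probability $\pi$, and otherwise gives it a uniform value. The following consequence of Håstad's switching lemma [Hås86] is from [LMN93]; see [GS10, Lemma 2] for the decision tree form. The constant $c_d$ pays for putting the circuit in layered form.

**Lemma 2** *Let $C$ be a circuit of AND, OR and NOT gates with size $M$ and depth $d$, and let $\pi=1/(10^db^{d-1})$. Except with probability $c_dM2^{-b}$ over $\rho\sim\mathcal R_\pi$, the function $C_\rho$ has a decision tree of depth $b$.*

### 2.5 Sketch of the argument

We want to show that a restricted polynomial is close, in relative error and at every relevant point, to a polynomial in $y(x)$. There are three stages.

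1. We hide a narrow window of free variables in each row. A local change in the window that preserves $y$ then looks like one of very many such changes. It therefore barely affects the polynomial, or even a vector of polynomials.

2. These changes mix rapidly on each fiber $\{x:y(x)=y\}$. Applying Stage 1 to a high power of the polynomial, we bound its maximum by its averages over fibers. These averages form a low-degree polynomial in $y$.

3. We confine each $|y_i|$ to a random range of scales. One monomial in $y$ then dominates, and its sign is a parity.

Section 3 carries out the stages. Section 4 combines them, using Stage 2 once to find the polynomial in $y$ and again to bound the error everywhere.

## 3 Random Restrictions of Polynomials

In Sections 3.1 and 3.2, $t$ and $m$ are even, $2\le t\le m/10$ and $L\ge2$. We write $N=kLt$ for the dimension of $\mathcal B(L,t)$. Degree bounds are at least 1, and implied constants are absolute.

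A *random narrowing* $\rho:\mathcal B(L,t)\to\mathcal B(L,m)$ is chosen independently in each block as follows. Let $C=\lfloor m/10\rfloor$. Draw *carries* $c_1,\dots,c_{L-1}$ independently and uniformly from $\{1,\dots,C\}$, and put $c_0=c_L=0$. In row $j$ write the $t$ variables and $m-t$ constants, of which

$$\frac{m-t}2+2c_{j+1}-c_j\tag{1}$$

are ones. Then permute each row uniformly and independently. Since $\sum_j2^j(2c_{j+1}-c_j)=0$, we have $y(\rho(x))=y(x)$.

### 3.1 Stage 1: Stability under local moves

Call two vectors $A,B$ *$\epsilon$-close* if $\|A-B\|^2\le\epsilon(\|A\|^2+\|B\|^2)$ in the Euclidean norm. Relative stability of polynomials has been studied in [Kan14, KKL17], and in Gaussian space in [OST20, KM22]. We need a vector-valued version on the cube with polynomial dependence on the degree.

**Lemma 3** *Let $P$ be a finite vector of polynomials of degree at most $\Delta$ on $\{0,1\}^n$, and let $0<\epsilon\le1$. For uniform $v$ and uniform $i\in[n]$, the vectors $P(v)$ and $P(v^{\oplus i})$ are $\epsilon$-close except with probability $34\Delta/(\epsilon n^{1/4})$.*

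**Proof:** We may assume $n\ge16$. Define

$$Q_i(v)=\epsilon\big(\|P(v)\|^2+\|P(v^{\oplus i})\|^2\big)-\|P(v)-P(v^{\oplus i})\|^2.$$

This polynomial has degree at most $2\Delta$ and does not depend on $v_i$. We must bound $\Pr[Q_i(v)<0]$.

Let $h=\lceil n^{1/4}\rceil\le n/2$, and extend $i=i_1$ to a random sequence $i_1,\dots,i_h$ of distinct coordinates. Let $Q^{(l)}$ be the average of $Q_i$ over the coordinates $i_1,\dots,i_l$. Then $Q^{(1)}=Q_i$, and $Q^{(l+1)}(v)$ is the mean of $Q^{(l)}(v)$ and $Q^{(l)}(v^{\oplus i_{l+1}})$. If these two numbers have the same sign, so does their mean.

Given $i_1,\dots,i_l$, the coordinate $i_{l+1}$ is uniform over at least $n/2$ choices. By Theorem 1, the two signs differ with probability at most $32\Delta/\sqrt n$. Hence

$$\Pr[Q_i(v)<0]\le 32\Delta n^{-1/4}+\Pr[Q^{(h)}(v)<0].$$

Now condition on the set $I=\{i_1,\dots,i_h\}$ and on the bits of $v$ outside $I$. Let $P'$ be the restriction of $P$ to the resulting subcube. The index $i$ is uniform in $I$, and $Q^{(h)}(v)<0$ means

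$$\mathbf E_z\|P'(z)-P'(z^{\oplus i})\|^2>2\epsilon\,\mathbf E_z\|P'(z)\|^2.$$

By Parseval's identity, the left sides sum over $i\in I$ to at most $4\Delta\,\mathbf E\|P'\|^2$. So at most $2\Delta/\epsilon$ indices satisfy the inequality, and $\Pr[Q^{(h)}(v)<0]\le2\Delta/(\epsilon h)$. ∎

A *move* is a triple $(J,a,b)$. Here $J$ is a set of coordinates of $\mathcal B(L,t)$, and $a,b\in\{0,1\}^J$ make the same contribution to $y$. Thus $y(u,a)=y(u,b)$ for every assignment $u$ to the other coordinates.

**Lemma 4** *Fix a polynomial $p$ of degree at most $\Delta$ on $\mathcal B(L,m)$, a move $(J,a,b)$, weights $W(u)\ge0$, and $0<\epsilon\le1$. Except with probability $O((\Delta/\epsilon+N)m^{-1/5})$, a random narrowing $\rho$ satisfies*

$$\sum_uW(u)\big(p_\rho(u,a)-p_\rho(u,b)\big)^2\le\epsilon\sum_uW(u)\big(p_\rho(u,a)^2+p_\rho(u,b)^2\big).\tag{2}$$

**Proof:** Let $n=\lceil m^{4/5}\rceil$. We may assume $nt\le m/10$, since otherwise the bound is trivial.

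We first express the move in terms of carries. In a given block, let $a_j,b_j$ be the parts of $a,b$ in row $j$, and set

$$\kappa_j=2^{-j}\sum_{j'<j}2^{j'}\big(|b_{j'}|-|a_{j'}|\big).$$

The sum over all rows vanishes, so each $\kappa_j$ is an integer and $\kappa_0=\kappa_L=0$. Also $|\kappa_j|\le t$ and $|b_j|-|a_j|=2\kappa_{j+1}-\kappa_j$.

Next we embed $n$ copies of the move. Draw carries $c$ as above. For $v\in\{0,1\}^n$, define $X(u,v)\in\mathcal B(L,m)$ by writing the following in row $j$ of each block:

- the bits of $u$ in that row;
- for each $l\in[n]$, a copy of $a_j$ if $v_l=0$, and a copy of $b_j$ if $v_l=1$;
- constants that fill the row, chosen so that they and $n-1$ copies of $a_j$ together contain the number of ones in (1).

Such constants exist because (1) calls for at least $m/4\ge nt$ ones and at least $m/4$ zeros. Finally, apply to each row an independent uniform permutation, the same for all $u$ and $v$.

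Each bit of $X(u,v)$ depends on at most one bit of $v$. So $P(v)=\big(\sqrt{W(u)}\,p(X(u,v))\big)_u$ has degree at most $\Delta$. By Lemma 3, for uniform $v$ and $l$, the vectors $P(v)$ and $P(v^{\oplus l})$ are $\epsilon$-close except with probability $O(\Delta m^{-1/5}/\epsilon)$.

Now fix $v$ and $l$, and let $\lambda\le n$ be the number of ones of $v$ outside coordinate $l$. Regard the positions of $u$ and of the $l$-th copy as free variables. This defines a restriction $\rho'$, and $P(v),P(v^{\oplus l})$ are $\epsilon$-close exactly when $\rho'$ satisfies (2).

The restriction $\rho'$ is distributed as a narrowing with carries $c+\lambda\kappa$ in place of $c$. There are fewer than $kL$ carries, each shifted by at most $nt$. So $\rho'$ is within total variation distance $kLnt/C=O(Nm^{-1/5})$ of $\rho$. ∎

### 3.2 Stage 2: From local moves to averages over fibers

Let $Y=\{y\in\mathbf Z^k:|y_i|<2^{L-1}\text{ for all }i\}$. For $y\in Y$ we define a distribution $\mu_y$ on the fiber $\{x\in\mathcal B(L,t):y(x)=y\}$. Call rows $0,\dots,L-2$ *low*, and let $\mathrm{low}_i(x)$ be their contribution to $y_i(x)$. Independently in each block $i$:

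1. Choose the bits of the low rows outside the first column uniformly. Call these the *seed bits*.
2. Set the first column of the low rows, which is an $(L-1)$-bit binary number, in the unique way that gives $\mathrm{low}_i\equiv y_i\pmod{2^{L-1}}$.
3. Choose the top row uniformly among rows with $h_i=t/2+(y_i-\mathrm{low}_i)/2^{L-1}$ ones.

Since $|y_i-\mathrm{low}_i|<(t/2+1)2^{L-1}$, the integer $h_i$ lies in $[0,t]$. Every point of the fiber has probability at least $2^{-N}$. Write $\overline f(y)=\mathbf E_{\mu_y}f$. Put $\mu(x)=\mu_{y(x)}(x)$ if $y(x)\in Y$, and $\mu(x)=0$ otherwise.

The next lemma is a version of Sherstov's moment-matching argument [She09].

**Lemma 5** *If $f$ has degree at most $D<t$ on $\mathcal B(L,t)$, then $\overline f$ agrees on $Y$ with a polynomial in $y$ of degree at most $D$.*

**Proof:** We may assume that $f$ is a monomial. Condition on the low rows. A product of $a$ distinct top-row bits of block $i$ has mean $\binom{h_i}{a}/\binom ta$, and $h_i$ is affine in $y_i$ and the low bits. So the conditional mean of $f$ is a polynomial of total degree at most $D$ in $y$ and the low bits.

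The low rows are uniform over the solutions of the congruence. Any choice of one position per low row can therefore replace the first column in steps 1 and 2. A set of fewer than $t$ low bits misses a position in every row, so these bits are independent and uniform for every $y$. Averaging over them gives the lemma. ∎

**Lemma 6** *There is a set $\mathcal M$ of at most $N^2$ moves such that every $F:\mathcal B(L,t)\to\mathbf R$ satisfies*

$$\sum_{y\in Y}\mathbf{Var}_{\mu_y}F\le N\sum_{(J,a,b)\in\mathcal M}\ \sum_u\min\{\mu(u,a),\mu(u,b)\}\big(F(u,a)-F(u,b)\big)^2.$$

**Proof:** Implement step 3 by giving each top-row position an independent uniform priority in $[0,1]$, and placing ones at the $h_i$ highest priorities. Then $x\sim\mu_y$ is a function of at most $N$ independent sources, namely the seed bits and the priorities.

Changing one priority either does nothing or swaps a one and a zero in a top row. Changing a seed bit in row $j$ from 1 to 0 adds $2^j$ to the number in the first column. So for some $j'\ge j$, the first-column bits in rows $j,\dots,j'-1$ change from 1 to 0, and one bit in row $j'$ changes from 0 to 1. That bit is in the first column unless $j'$ is the top row.

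Both kinds of change are moves. Each is determined by an ordered pair of coordinates: the two swapped bits, or the seed bit and the bit that becomes 1. Let $\mathcal M$ consist of these moves.

Let $x'$ be the result of resampling one source. Then $x'=x$, or the two points differ by a move of $\mathcal M$ in one direction or the other. Both have law $\mu_y$, so $\Pr[(x,x')=(z,z')]\le\min\{\mu_y(z),\mu_y(z')\}$. Apply the Efron–Stein inequality and sum over $y$. ∎

The next lemma is the central step. It handles exponentially many fibers at once, with arbitrary weights.

**Lemma 7** *Fix a polynomial $p$ of degree at most $D$ on $\mathcal B(L,m)$, and a function $\omega:\mathbf Z^k\to[0,\infty)$ that vanishes outside $Y$. Except with probability $O(DN^6m^{-1/5})$, a random narrowing $\rho$ satisfies*

$$\max_{y\in Y}\ \omega(y)\,|\overline{p_\rho}(y)|\ \ge\ 0.98\max_x\ \omega(y(x))\,|p_\rho(x)|.$$

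**Proof:** Let $\ell=100(N+2)+1$, which is odd, and let $\delta=1/3200$. Put $F(x)=\big(\omega(y(x))\,p_\rho(x)\big)^\ell$. For each move in $\mathcal M$, apply Lemma 4 to $p^\ell$ with $\epsilon=\delta/N^3$ and

$$W(u)=\omega(y(u,a))^{2\ell}\min\{\mu(u,a),\mu(u,b)\}.$$

The total failure probability is $O(N^2\cdot\ell DN^3m^{-1/5})=O(DN^6m^{-1/5})$. Suppose that no application fails. Moves preserve $y$, so Lemma 6 gives

$$\sum_{y\in Y}\mathbf{Var}_{\mu_y}F\le\delta S,\qquad\text{where}\quad S=\sum_x\mu(x)F(x)^2=\sum_{y\in Y}\mathbf E_{\mu_y}F^2.$$

Let $A=\max_x\omega(y(x))|p_\rho(x)|$, and assume $A>0$. Then $S\ge2^{-N}A^{2\ell}$. The fibers with $\mathbf{Var}\,F>2\delta\,\mathbf EF^2$ contribute at most $S/2$ to $S$, and $|Y|\le2^N$. So some $y$ has

$$\mathbf{Var}_{\mu_y}F\le2\delta\,\mathbf E_{\mu_y}F^2\qquad\text{and}\qquad\mathbf E_{\mu_y}F^2\ge2^{-2N-1}A^{2\ell}.$$

Let $\theta=\mathbf E_{\mu_y}F$, and assume by symmetry that $\theta\ge0$. Then $\theta^2\ge\frac12\mathbf E_{\mu_y}F^2$. It follows that $\theta\ge2^{-N-1}A^\ell$ and $\mathbf{Var}_{\mu_y}F\le4\delta\theta^2$.

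By Chebyshev's inequality, $F\ge\theta/2$ with $\mu_y$-probability at least $1-16\delta=0.995$. At such points

$$\omega(y)\,p_\rho(x)\ge2^{-(N+2)/\ell}A\ge0.99A.$$

At all other points of the fiber this quantity is at least $-A$. Its mean is therefore at least $(0.995\cdot0.99-0.005)A\ge0.98A$. ∎

**Corollary 8** *Fix $p$ as in Lemma 7, and fix $x\in\mathcal B(L,t)$ with $y=y(x)\in Y$. Except with probability $O(DN^6m^{-1/5})$,*

$$|p_\rho(x)-\overline{p_\rho}(y)|\le\tfrac1{10}\,|\overline{p_\rho}(y)|.$$

**Proof:** Let $A$ be the maximum of $|p_\rho|$ on the fiber of $y$. Lemma 7, with $\omega$ the indicator of $y$, gives $|\overline{p_\rho}(y)|\ge0.98A$ except with the stated probability.

For each $x'$ in the fiber, changing $x$ to $x'$ is a move with $J$ the set of all coordinates. Lemma 4 with $\epsilon=2\cdot10^{-4}$ gives $|p_\rho(x)-p_\rho(x')|\le0.02A$, except with probability $\eta=O((D+N)m^{-1/5})$. By Markov's inequality, except with probability $2\eta$, this holds for a set of $x'$ of $\mu_y$-measure at least $1/2$.

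Suppose both events occur, and assume by symmetry that $\overline{p_\rho}(y)\ge0$. The nonnegative variable $A-p_\rho(x')$ has mean at most $0.02A$, so it is at most $0.06A$ on a set of measure at least $2/3$. The two sets intersect, and hence $p_\rho(x)\ge0.92A$. Thus $p_\rho(x)$ and $\overline{p_\rho}(y)$ differ by at most $0.08A\le\overline{p_\rho}(y)/10$. ∎

### 3.3 Stage 3: One monomial dominates at a random scale

For $e\in\mathbf Z^k$ let

$$B_e=\{y\in\mathbf R^k:\ 2^{e_i-1}\le|y_i|\le2^{e_i+2t}\text{ for all }i\}.$$

The following lemma is a finite-precision form of the leading-term argument of [GKS96]. Its proof follows the isolation lemma [MVV87, KS01].

**Lemma 9** *Let $k\le t$, and let $\phi$ be a nonzero polynomial of degree at most $2t$ on $\mathbf R^k$. Draw $e$ uniformly from $\{1,\dots,H\}^k$. Except with probability $O(t^5/H)$, the polynomial $\phi$ has no zero in $B_e$, and its sign on $B_e$ is a signed parity of $(\operatorname{sign}y_1,\dots,\operatorname{sign}y_k)$.*

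**Proof:** Give each nonzero term $\phi_\alpha y^\alpha$ the score $\log|\phi_\alpha|+\alpha\cdot e$. On $B_e$, the quantity $\log|\phi_\alpha y^\alpha|$ minus the score lies in $[-2t,4t^2]$. There are at most $(k+1)^{2t}\le2^{2t^2}$ terms. So if the top score exceeds all others by more than $8t^2$, the top term outweighs the rest together throughout $B_e$, and the conclusion holds.

Otherwise some $\beta\ne\alpha$ scores within $8t^2$ of a top term $\alpha$, and $\alpha_i\ne\beta_i$ for some $i$. To bound the probability of this for a given $i$, fix the other coordinates of $e$. The best score among the terms of degree $a$ in $y_i$ is a linear function of $e_i$ with slope $a$. Two of these at most $2t+1$ lines must be within $8t^2$ of each other at $e_i$. For each pair of lines this happens at no more than $16t^2+1$ integers. A union bound over the pairs and over $i$ gives $O(t^5/H)$. ∎

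## 4 Proof of the switching lemma

### 4.1 Arbitrary weights

Let $K=9000$. We have not tried to optimize this constant.

**Theorem 10** *Let $t$ be even and sufficiently large, let $k\le t$, and let $m=t^K$. There is a distribution on faithful restrictions $\rho:\mathcal B(t,t)\to\mathcal B(m,m)$ with the following property. For every polynomial $p$ of degree less than $t$, with probability at least $1-1/t$ there is a signed parity $\chi$ such that*

$$\operatorname{sign}p_\rho(x)=\chi(U(x))\qquad\text{for all }x\in\mathcal B(t,t).$$

**Proof:** Let $L=t^7$, $m_1=t^{290}$ and $H=L-2t-2$. The restriction $\rho$ is a composition of four independent maps,

$$\mathcal B(t,t)\xrightarrow{\ \tau\ }\mathcal B(L,t)\xrightarrow{\ \rho_2\ }\mathcal B(L,m_1)\xrightarrow{\ \rho_1\ }\mathcal B(L,m)\xrightarrow{\ \rho_0\ }\mathcal B(m,m).$$

The map $\rho_0$ fills rows $L,\dots,m-1$ with fixed balanced strings. The maps $\rho_1$ and $\rho_2$ are random narrowings.

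To define $\tau$, draw $e$ uniformly from $\{1,\dots,H\}^k$. In block $i$, put the $t$ rows of $x$ in rows $e_i,\dots,e_i+t-1$. Give row $e_i-1$ exactly $t/2+1$ ones, and give every other row $t/2$ ones. Then

$$y_i(\tau(x))=2^{e_i}\big(y_i(x)+\tfrac12\big).$$

Hence $\rho$ is faithful, and $y(\tau(x))\in B_e\cap\mathbf Z^k\subseteq Y$.

By adding a small positive constant to $p$, we may assume that it has no zero on the cube. This does not change its sign. Let $f=p\circ\rho_0\circ\rho_1$, and let $\phi$ be the polynomial for $\overline f$ given by Lemma 5. Define the remainder

$$\widetilde f(x)=f(x)-\phi(y(x)),\qquad x\in\mathcal B(L,m_1).$$

It has degree less than $t$, and it is determined by $\rho_1$. Let $\psi$ be the polynomial given by Lemma 5 for the fiber averages of $\widetilde f\circ\rho_2$. Neither $\phi$ nor $\psi$ depends on $e$. Put $\omega(y)=1/|\phi(y)|$ at the integer points of $B_e$ where $\phi(y)\neq0$, and $\omega(y)=0$ elsewhere.

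Fix $k+1$ points of $\mathcal B(t,t)$ whose values under $U$ are the all-ones vector and its $k$ neighbors. Call their images under $\tau$ the *test points*. We consider four events.

- **(a)** Every test point $z$ has $|\widetilde f(\rho_2(z))|\le|\phi(y(z))|/10$.
- **(b)** Every test point $z$ has $|\widetilde f(\rho_2(z))-\psi(y(z))|\le|\psi(y(z))|/10$.
- **(c)** We have $\max_{y\in Y}\omega(y)|\psi(y)|\ge0.98\max_{z\in\mathcal B(L,t)}\omega(y(z))\,|\widetilde f(\rho_2(z))|$.
- **(d)** Each of $\phi$ and $\phi^2-16\psi^2$ is either the zero polynomial or satisfies the conclusion of Lemma 9.

For (a), fix $\rho_2$ and $e$, and apply Corollary 8 to $\rho_1$ at each point $\rho_2(z)$. Here $N\le t^{298}$, so each application fails with probability $O(t\cdot t^{1788}\cdot t^{-1800})$.

For (b) and (c), fix $\rho_1$ and $e$. This fixes $\widetilde f$, $\omega$ and the test points. Apply Corollary 8 and Lemma 7 to $\rho_2$. Here $N\le t^9$, so each of the $k+2$ applications fails with probability $O(t\cdot t^{54}\cdot t^{-58})$.

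For (d), fix $\rho_1$ and $\rho_2$ and apply Lemma 9. In total the failure probability is $O(t^{-2})$, which is at most $1/t$.

Suppose that all four events occur. Since $f$ has no zero, (a) implies $\phi(y(z))\ne0$ at every test point $z$. By (a) and (b), $|\psi(y(z))|\le|\phi(y(z))|/9$. So $\phi^2-16\psi^2$ is positive at $y(z)$ for every test point $z$.

By (d), the sign of $\phi^2-16\psi^2$ on $B_e$ is a signed parity. A signed parity that equals $+1$ at the all-ones vector and at all its neighbors is identically $+1$. Therefore $|\psi|<|\phi|/4$ on all of $B_e$.

Now (c) shows that every $z\in\mathcal B(L,t)$ with $y(z)\in B_e$ satisfies

$$|f(\rho_2(z))-\phi(y(z))|=|\widetilde f(\rho_2(z))|\le\frac{|\phi(y(z))|}{4\cdot0.98}<|\phi(y(z))|.$$

Taking $z=\tau(x)$ gives $\operatorname{sign}p_\rho(x)=\operatorname{sign}\phi(y(\tau(x)))$ for all $x$. By (d), this is a signed parity of $U(x)$. ∎

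### 4.2 Bounded weights

When the weights are small, the parity must be trivial. This is a form of the weight lower bound of [GHR92], and we include a short proof.

**Lemma 11** *Let $t$ be even and sufficiently large. Let $p$ be an integer-valued polynomial of degree less than $t$ on $\mathcal B(t,t)$ with $|p|\le2^{t/2}$. If $\operatorname{sign}p=\chi\circ U$ for a signed parity $\chi$, then $\chi$ is constant.*

**Proof:** Suppose that $\chi$ depends on its first coordinate, say. By Lemma 5, $\phi(z)=\overline p(z,0,\dots,0)$ is a polynomial of degree less than $t$ on the integers $|z|<2^{t-1}$, and it is bounded there by $2^{t/2}$. One of $\phi(0),\phi(-1)$ is at least $0$, and the other is at most $-1$.

Let $c$ be the maximum of $|\phi'|$ on the interval spanned by these integers. Then $c\ge1$, and $|\phi|\le2^{t/2}+c/2$ on the interval. Markov's inequality for polynomials gives $c\,(2^t-2)\le t^2(2^{t/2+1}+c)$. This is false for large $t$. ∎

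## 5 A lifting theorem for AC⁰ with threshold gates

Fix a depth $d$. Let $R=(d+2)^2$ and $\gamma=1/(5K^R)$.

**Theorem 14** *Let $m$ be even and sufficiently large, let $k\le m^\gamma$ and $r\ge1$, and let $g:\{-1,1\}^k\to\{-1,1\}$.*

1. *Suppose that a depth-$d$ circuit computes $g\circ U_m$ with size at most $2^{m^{2\gamma}}$, threshold depth at most $r$, and at most $m^\gamma$ $\mathsf{Maj}$ gates. Then it has at least $\mathrm P_r(g)$ $\mathsf{Thr}$ gates.*
2. *There is a circuit for $g\circ U_m$ with $\mathrm P_r(g)$ $\mathsf{Thr}$ gates, no $\mathsf{Maj}$ gates, threshold depth at most $r$, depth at most $2r+2$, and size $m^{O(k)}\le2^{m^{2\gamma}}$.*

The lower bound has an analogue, on a smaller scale, with majority as the inner function.

**Theorem 15** *Let $n$ be even and sufficiently large, and let $g$ be a function of $k\le(\log n)^\gamma$ bits. Every depth-$d$ circuit of size at most $n^{(\log n)^\gamma}$ for $g\circ\mathsf{Maj}_n$ has at least $\mathrm P_d(g)$ $\mathsf{Thr}$ and $\mathsf{Maj}$ gates in total.*

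We prove both theorems in Section 5.3, after two lemmas.

### 5.1 From networks of PTFs to parity algorithms

A *$t$-network* is a directed acyclic graph with fewer than $t$ gates, one of which is the output. A gate is *below* $G$ if it has a path to $G$. Each gate $G$ has a polynomial $p_{G,\beta}$ of degree less than $t$ for every assignment $\beta$ to the gates below it. On input $x$ it outputs $\operatorname{sign}p_{G,\beta}(x)$, where $\beta$ lists the actual outputs of those gates.

Each gate is labelled *heavy* or *light*. On the cube, the polynomials of a light gate must be integer-valued and at most $2^{t/2}$ in absolute value.

**Lemma 12** *Let $t$ be even and sufficiently large, let $k\le t$, and let $m_0=t^{K^R}$. Suppose that a $t$-network of depth at most $d+1$ computes $g\circ U_{m_0}$. If it has $q$ heavy gates, at most $r$ of them on any path, then $\mathrm P_r(g)\le q$.*

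**Proof:** The *layer* of a gate is the largest number of heavy gates on a path ending at that gate, counting the gate itself. We process the layers in increasing order. Within a layer, we take all its heavy gates as one batch, and then its light gates in batches of increasing depth. There are at most $R$ batches, and all gates below a given gate lie in earlier batches.

Let $m_j=t^{K^{R-j}}$. We describe a parity algorithm with input $s\in\{-1,1\}^k$. After $j$ batches it holds a faithful restriction $\sigma_j:\mathcal B(m_j,m_j)\to\mathcal B(m_0,m_0)$ and a value for each processed gate. Both are determined by the answers received so far. The invariant is that, for every $x$ with $U(x)=s$, each processed gate takes its recorded value on $\sigma_j(x)$. We start with the identity $\sigma_0$.

For each gate in batch $j+1$, the recorded values select one polynomial, which we compose with $\sigma_j$. This gives fewer than $t$ polynomials. Apply Theorem 10 with $m_{j+1}\ge t$ in place of $t$. By a union bound, some faithful $\rho$ turns the signs of all these polynomials into signed parities of $U(x)$. Take the first such $\rho$ in a fixed order, and put $\sigma_{j+1}=\sigma_j\circ\rho$.

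If the batch is light, its parities are constant by Lemma 11, and the algorithm records their values without a query. If the batch is heavy, the algorithm queries its parities in one round and records the answers. In both cases the invariant is preserved.

Every $s$ equals $U(x)$ for some $x$ in the final cube. So the recorded value of the output gate is $g(s)$. There are at most $r$ heavy batches, and their sizes are fixed and sum to $q$. ∎

### 5.2 Removing the AND and OR gates

This step adapts the restriction arguments of [GS10, Sections 3.1 and 6].

**Lemma 13** *Let $t$ be even and sufficiently large in terms of $d$, let $k\le t$, and let $m_0=t^{K^R}$. Let $C$ be a depth-$d$ circuit with at most $t/10$ $\mathsf{Thr}$ and $\mathsf{Maj}$ gates in total. Suppose that one of the following holds.*

1. *$C$ has size at most $M=2^{t/10}$ and computes $g\circ U_m$, for an even $m\ge m_0^2$.*
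2. *$C$ has size at most $M=n^{t/1000}$ and computes $g\circ\mathsf{Maj}_n$, for an even $n\ge2^{4m_0}$.*

*Then $g\circ U_{m_0}$ is computed by a $t$-network of depth at most $d+1$. Its gates are the $\mathsf{Thr}$ and $\mathsf{Maj}$ gates of $C$, ordered as in $C$, and one light output gate. In case 1 the $\mathsf{Maj}$ gates are also light.*

**Proof:** Add a new output gate that copies the output of $C$. Call this gate and all $\mathsf{Thr}$ and $\mathsf{Maj}$ gates *special*. Take a wire into a special gate, and replace the special gates below that gate by constants. The wire is then computed by a circuit of AND, OR and NOT gates with size at most $M$ and depth at most $d$. Over all wires and all constants there are at most $T=(M+1)2^{t/10}$ such circuits.

It is enough to turn all of them into decision trees of depth less than $t$, while turning the target function into $g\circ U_{m_0}$. Each tree is a $\{0,1\}$-valued polynomial of degree less than $t$, so the special gates then form a $t$-network. A $\mathsf{Maj}$ gate with wires $z_1,\dots,z_w$ has the polynomial $2\sum z_i-w$, which is integer-valued and at most $M$ in absolute value. It is therefore light in case 1. The output gate has the polynomial $2z-1$, so it is always light.

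*Case 1.* Apply Lemma 2 with $b=t-1$. The failure probability is at most $Tc_dM2^{1-t}=o(1)$, and the survival probability is at least $m^{-0.1}$. By Chernoff bounds, with probability $1-o(1)$ every row retains at least $m^{0.9}/2$ variables, and its numbers of fixed zeros and fixed ones differ by at most $m^{0.6}$.

Choose a restriction with all these properties. Since $m_0\le\sqrt m$, we can fix more variables so that the fixed part of every row is balanced, rows $0,\dots,m_0-1$ each retain $m_0$ variables, and the other rows retain none. The resulting function is $g\circ U_{m_0}$.

*Case 2.* Apply Lemma 2 with $b=\lceil3\log M\rceil\le\log^2n$. The failure probability is at most $Tc_dM^{-2}=o(1)$. Then apply $\mathcal R_\pi$ with $\pi=n^{-0.05}$. A tree of depth $b$ keeps a path with $t$ free variables with probability at most $2^b(b\pi)^t\le2M^3n^{-0.04t}$. Since $T\le M^2$, all the trees have depth less than $t$ with probability $1-o(1)$.

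The combined survival probability is at least $n^{-0.1}$. As in case 1, we can fix more variables so that each majority has a balanced fixed part and exactly $m_0(2^{m_0}-1)\le\sqrt n$ free variables. Divide these into $m_0$ groups of size $2^j$ for each $0\le j<m_0$, and identify the variables within each group. This turns each majority into $U_{m_0}$, and it does not increase the depth of any tree. ∎

### 5.3 Proofs of Theorems 14 and 15

For part 1 of Theorem 14, we may assume that there are at most $k$ $\mathsf{Thr}$ gates, since $\mathrm P_r(g)\le k$. Let $t$ be the largest even integer with $t^{2K^R}\le m$. For large $m$ we have $m^{2\gamma}\le t/20$. Apply case 1 of Lemma 13, and then Lemma 12 with the $\mathsf{Thr}$ gates labelled heavy.

For Theorem 15, we may likewise assume that there are at most $k$ $\mathsf{Thr}$ and $\mathsf{Maj}$ gates. Let $t$ be the largest even integer with $4t^{K^R}\le\log n$. For large $n$ we have $(\log n)^\gamma\le t/1000$. Apply case 2 of Lemma 13, and then Lemma 12 with all $\mathsf{Thr}$ and $\mathsf{Maj}$ gates labelled heavy.

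For part 2 of Theorem 14, take an optimal parity algorithm, with the signs removed from its queries. Consider one query position in some round. Let $S(\beta)$ be the set queried there when the earlier rounds returned $\beta$. On input $U(x)$, the answer is the sign of

$$\sum_\beta\mathbf 1[\text{the earlier answers are }\beta]\prod_{i\in S(\beta)}\big(2y_i(x)+1\big).\tag{3}$$

This expands into a linear combination of at most $2^k(m^2+1)^k$ conjunctions of input bits, earlier answers and their negations. So each query costs one $\mathsf{Thr}$ gate above a layer of AND gates. A DNF in the at most $k$ answers computes the output. ∎

## 6 Lower bounds

In Sections 6.1–6.3, $d$ is any constant, $\gamma=\gamma(d)$ is as in Section 5, and $m$ and $n$ are even and sufficiently large.

### 6.1 Every threshold gate helps

**Theorem 16** *Let $q+1\le m^\gamma$. Every depth-$d$ circuit with at most $q$ $\mathsf{Thr}$ gates and at most $m^\gamma$ $\mathsf{Maj}$ gates that computes the AND of $q+1$ disjoint copies of $U_m$ has size greater than $2^{m^{2\gamma}}$.*

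**Proof:** Run a parity algorithm with fewer than $k$ queries on the all-true input. By linear algebra over $\mathbf F_2$, some other input gives the same answers, so the algorithm does not compute $\mathrm{AND}_k$. Hence $\mathrm P_r(\mathrm{AND}_k)=k$ for every $r$. Apply Theorem 14 with $k=q+1$ and $r=d$. ∎

This function has at most $m^3$ variables. With $q+1$ $\mathsf{Thr}$ gates it has a circuit of depth two and linear size. Some limit on the number of $\mathsf{Maj}$ gates is necessary, because polynomially many of them simulate a $\mathsf{Thr}$ gate in depth two [GHR92].

### 6.2 Every majority gate helps in polynomial size

The same value of $\mathrm P_d(\mathrm{AND}_k)$, together with Theorem 15, gives the following.

**Theorem 17** *Let $q+1\le(\log n)^\gamma$. Every depth-$d$ circuit with at most $q$ $\mathsf{Maj}$ and $\mathsf{Thr}$ gates in total that computes the AND of $q+1$ disjoint copies of $\mathsf{Maj}_n$ has size greater than $n^{(\log n)^\gamma}$.*

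By [Bei94], one majority gate suffices in quasi-polynomial size and constant depth. So the lower bound cannot be raised beyond quasi-polynomial.

### 6.3 Every layer of threshold gates helps

**Theorem 18** *For every constant $r\ge1$ there is a function with the following two properties.*

1. *It has a circuit of size $\mathrm{poly}(m)$, depth $2r+4$ and threshold depth $r+1$, with $O(\log m)$ $\mathsf{Thr}$ gates and no $\mathsf{Maj}$ gates.*
2. *Every depth-$d$ circuit for it with size at most $2^{m^{2\gamma}}$, threshold depth at most $r$ and at most $m^\gamma$ $\mathsf{Maj}$ gates has at least $m^{\gamma/r}/4$ $\mathsf{Thr}$ gates.*

**Proof:** Let $A$ be the largest power of two with $(2A)^r\le m^\gamma$, so $A\ge m^{\gamma/r}/4$. Define iterated address functions by $g_1(s)=s$ and

$$g_{j+1}(a,s^1,\dots,s^A)=g_j(s^a),$$

where $a$ is an address of $\log A$ bits. Then $g_{r+1}$ has at most $(2A)^r$ inputs. Our function is $g_{r+1}\circ U_m$.

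Following the addresses computes $g_{r+1}$ in $r+1$ rounds with $r\log A+1$ queries, each to a single bit. For this algorithm, construction (3) and the final DNF have polynomial size. This proves the first property.

For the second, we show by induction on $j$ that no $j$-round algorithm with fewer than $A$ queries per round computes $g_{j+1}$. The case $j=0$ holds because $g_1$ is not constant.

For $j\ge1$, view the first round as a linear map over $\mathbf F_2$ into a space of dimension less than $A$. Let $V_a$ be the image of the coordinates of $s^a$. For some $a$ we have $V_a\subseteq V_1+\dots+V_{a-1}$. Fix the address to $a$, and set the other strings to linear functions of $s^a$ that cancel its contribution.

The first-round answers are now constant, and all later queries are signed parities of $s^a$. This computes $g_j$ in $j-1$ rounds, which contradicts the induction hypothesis. Hence $\mathrm P_r(g_{r+1})\ge A$, and Theorem 14 applies. ∎

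### 6.4 Polynomial descriptions of intersections of halfspaces

**Theorem 19** *Let $t$ be even and sufficiently large, let $m=t^K$, and let $k\le t$.*

1. *The function $\mathrm{AND}_k\circ U_m$ is not a Boolean function of $k-1$ PTFs of degree less than $t$. Moreover, a decision tree for it with fewer than $t$ internal nodes, each querying such a PTF, has depth at least $k$.*
2. *There is a distribution on which every PTF of degree less than $t$ disagrees with $\mathrm{AND}_2\circ U_m$ with probability at least $(1-1/t)/4$. Under every distribution, some degree-2 PTF has error at most $1/4$.*

**Proof:** For part 1, Theorem 10 and a union bound give one faithful restriction that turns all the PTFs into signed parities of $U(x)$. The argument of Theorem 16 then shows that $k$ of them must be queried on the all-true input.

For part 2, sample $\rho(x)$, where $\rho$ is drawn as in Theorem 10 and $x$ is independent of $\rho$ with $U(x)$ uniform on $\{-1,1\}^2$. Every signed parity differs from $\mathrm{AND}_2$ on at least one of the four points, which gives the lower bound.

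For the upper bound, write $s=U(x)$. The functions $-1$, $s_1$, $s_2$ and $s_1s_2$ are PTFs of degree at most 2 in $x$, and they err on disjoint sets of inputs. ∎

Part 1 is a version of Rabin's theorem [Rab72] for the Boolean cube. Removing its bound on the number of nodes would separate $\mathsf{TC}^0$ from $\mathsf{ACC}^0$. Indeed, by [BT94] every $\mathsf{ACC}^0$ function is determined by one integer polynomial of polylogarithmic degree and quasi-polynomial magnitude, and binary search finds its value with polylogarithmically many PTF queries.
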